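\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{On the Whittle Index for Channel-Aware Age of Information: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Channel-Aware Age of Information (CA-AoI) scheduling problem of Dedhia and Moharir is indexable, and we find its Whittle index. As in their formulation, the channels are i.i.d.\ ON-OFF channels and the age is part of the observed state. Weights and ON probabilities are positive. With or without channel state information (CSI), the optimality equation reduces to one scalar recursion, and the signs of its solution give indexability and the index together.

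The index formulas stated by Dedhia and Moharir are incorrect for ON probability $p<1$. For a sensor of weight $w$ and age $x$, the index is $w(x+1)(x+2)/2$ without CSI. With CSI it is $w(x+1)(x+2)/(2p)$ in an ON slot and zero in an OFF slot. We give a direct counterexample to the original formulas, and show that they are the exact indices of a problem with one extra charge.
\end{abstract}

\section{Introduction}
When many sensors report to one monitoring station over a shared link, a scheduler must decide in every slot whose information to refresh. \textit{Age of Information} (AoI) measures staleness by the number of slots since a sensor's last delivery. Dedhia and Moharir \cite{DM,DMw} introduced \textit{Channel-Aware Age of Information} (CA-AoI), which counts only those slots in which the sensor's channel was usable.

Their main result \cite[Theorems 3--5]{DM} is that minimizing the weighted average CA-AoI is an indexable restless bandit problem, with a closed-form Whittle index, whether channel state information (CSI) is available for none, all or some of the sensors. The proof uses ten lemmas, five for each CSI model. It passes through value iteration, monotonicity of the discounted cost, a vanishing-discount limit, optimality of threshold policies and the stationary distribution of a Markov chain.

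We show that none of these steps is needed. Up to a positive factor, the advantage of idling over scheduling at age $x$ is a number $d(x+1)$, and the optimality equation says that
\[
d(x)=\theta-wx+\max\{d(x+1),0\}
\]
for a constant $\theta$. It follows that $d(x)$ has the sign of $\theta-wx$, and that $d(0)$ is an explicit increasing function of $\theta$. Since $d(0)$ is a fixed multiple of the playing charge, these two facts determine the optimal actions for every charge.

The calculation also shows that the result of \cite{DM} cannot be proved exactly as printed. Its indexability claim is true, but its formulas are off by a factor that depends on the ON probability $p$ and equals one only at $p=1$. We prove the theorem for the same model, with the corrected formulas.

\subsection{Our Contributions}
All results are for the model of Section \ref{sec:setting}, with positive weights and ON probabilities.
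\begin{itemize}
\item[--] We prove indexability and compute the index for all three CSI models by one argument (Theorem \ref{th:main}). The proof is Appendix \ref{app:main} alone. It uses no outside result, and covers all real charges and all history-dependent randomized policies.
\item[--] We locate the error in the formulas of \cite{DM} (Section \ref{sec:discuss}) and exhibit a modified problem for which they are correct (Theorem \ref{th:variants}).
\item[--] As by-products, we obtain the discounted index (Theorem \ref{th:variants}) and recover the two universal lower bounds of \cite{DM} (Theorem \ref{th:lb}).
\end{itemize}

\subsection{Related Work}
The index and the relaxation behind it are due to Whittle \cite{Whittle}. The proof in \cite{DM} follows Hsu's analysis of AoI with random arrivals \cite{Hsu}, which rests on Sennott's existence theorem \cite{Sennott}. We know of no later proof or correction for CA-AoI.

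The closest arguments to ours are in \cite{Kadota} and \cite{TM}, where the authors solve the average-cost optimality equation for AoI directly. They construct the solution belonging to a threshold policy, check that it is consistent, and then study how the threshold moves with the charge. For $p=1$ our subproblem is their reliable-channel problem with linear cost, so that case of the index is theirs, and our equation \eqref{eq:level} is a form of \cite[Eq.~(6)]{TM}. The principle that the optimal threshold equals the optimal average cost appears there and in \cite{SunCyr}. Our simplification is to solve for the advantage of idling. No threshold has to be guessed or compared with another, and the computation that gives existence also gives uniqueness and the index. The recursion has the form of Lindley's \cite{Lindley}, and the telescoping argument that ends the proof is standard \cite{Puterman}.

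General criteria for indexability are also available. In \cite{NinoMora}, the author treats an AoI model by computing marginal work and cost for every threshold and invoking a theorem on partial conservation laws. In \cite{AM}, the authors show that a discounted bandit is indexable if its active transition law does not depend on the current state. That hypothesis fails here when $p<1$, since a failed attempt leaves the age where it was.

\section{Setting}\label{sec:setting}
We use the model of \cite{DM}.

\subsection{Communication and Channel Model}
There are $n$ sensors. We write $a_i(t)=1$ if sensor $i$ is scheduled in slot $t$ and $a_i(t)=0$ otherwise, and require $\sum_i a_i(t)\le 1$. The channel of sensor $i$ is ON ($\Lambda_i(t)=1$) with probability $p_i\in(0,1]$ and OFF ($\Lambda_i(t)=0$) otherwise, independently over sensors and slots.\footnote{If $p_i=0$, the age of sensor $i$ never changes and there is nothing to schedule.}

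\subsection{Channel State Information (CSI) Models}
Sensor $i$ \emph{has CSI} if the scheduler sees $\Lambda_i(t)$ before acting in slot $t$. A system is \emph{without CSI}, \emph{with CSI} or \emph{with partial CSI} according as none, all or a fixed subset of its sensors have CSI. To treat the cases together, we put
\[
\rho_i=\begin{cases}1&\text{if sensor $i$ has no CSI},\\ p_i&\text{if sensor $i$ has CSI}.\end{cases}
\]

\subsection{The Metric: Channel-Aware Age of Information (CA-AoI)}
The age $X_i(t)\in\{0,1,2,\dots\}$ starts from a fixed value and obeys
\[
X_i(t+1)=\begin{cases}
X_i(t)&\text{if }\Lambda_i(t)=0,\\
X_i(t)+1&\text{if }\Lambda_i(t)=1,\ a_i(t)=0,\\
0&\text{if }\Lambda_i(t)=1,\ a_i(t)=1.
\end{cases}
\]

\subsection{Objective}
A policy $\pi$ may randomize, and may use the whole past together with the available CSI. Given weights $w_i>0$, the quantity to be minimized is
\[
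J^\pi=\limsup_{T\to\infty}\frac1T\,\E_\pi\left[\sum_{t=1}^T\sum_{i=1}^n w_iX_i(t)\right].
\]

\section{Main Results and Discussion}
This section states the results, and the Appendix proves them.

\subsection{Whittle Index Scheduling Policies}
Whittle's relaxation replaces the constraint $\sum_i a_i(t)\le1$ by a charge $c\in\mathbb{R}$ for each play. This leaves a separate problem for each sensor, so we omit the subscript $i$.

\noindent\textit{Decoupled subproblem}:\\
\textit{States}: $s=x$ without CSI and $s=(x,\Lambda)$ with CSI, where $x$ is the age.\footnote{As in the subproblem of \cite{DM}, the age is treated as observed even without CSI. We do not study the partially observed problem.}\\
\textit{Actions}: play ($a=1$) or idle ($a=0$).\\
\textit{Transitions}: the next age $x'$, and the next state $s'$, are generated as in Section \ref{sec:setting}.\\
\textit{Cost}: $wx'+ca$, which is the cost $w[x(1-a\Lambda)+\Lambda(1-a)]+ca$ of \cite{DM}.

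A policy is \emph{cost-optimal} if it minimizes the upper limit of the expected cost per slot. As usual, the two actions in a given state are compared through the optimality equation
\begin{equation}\label{eq:acoe}
g+h(s)=\min_{a\in\{0,1\}}Q(s,a),\qquad Q(s,a)=ca+\E\left[wx'+h(s')\mid s,a\right],
\end{equation}
where $g\in\mathbb{R}$ and $h$ is bounded below. An action is \emph{optimal} in $s$ if it attains the minimum. Theorem \ref{th:main} shows that this notion is well defined and yields cost-optimal policies.

\begin{definition}(Indexability)
The subproblem is indexable if the set $S(c)$ of states in which idling is optimal grows monotonically from the empty set to the whole state space as $c$ runs from $-\infty$ to $\infty$. A system is indexable if each of its subproblems is.
\end{definition}

\begin{definition}(Whittle index)
The Whittle index of $s$ is the charge at which both actions are optimal in $s$.
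\end{definition}

Our main result is \cite[Theorems 3--5]{DM} with the formulas corrected.

\begin{theorem}\label{th:main}
Let $w>0$ and $0<p\le1$, and define
\begin{equation}\label{eq:index}
\W(s)=\begin{dcases}
\frac{w(x+1)(x+2)}{2}&\text{without CSI, } s=x,\\
\frac{w(x+1)(x+2)}{2p}&\text{with CSI, } s=(x,1),\\
0&\text{with CSI, } s=(x,0).
\end{dcases}
\end{equation}
For every $c\in\mathbb{R}$:
\begin{enumerate}
\item[(i)] Equation \eqref{eq:acoe} has a solution with $h$ bounded below, unique up to adding a constant to $h$.
\item[(ii)] Playing is optimal in $s$ if and only if $c\le\W(s)$, and idling is optimal if and only if $c\ge\W(s)$.
\item[(iii)] From any initial state, a policy that takes only optimal actions is cost-optimal, with average cost $g$.
\end{enumerate}
Hence systems without CSI, with CSI and with partial CSI are indexable, and the Whittle index of each sensor is \eqref{eq:index} with its own $w$ and $p$.
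\end{theorem}

The proof is in Appendix \ref{app:main}. Since $\W$ is nondecreasing in $x$, optimality of a threshold policy follows as a consequence.

The same calculation solves two variants. The first recovers the formulas printed in \cite{DM}. The second shows that defining the index by a vanishing discount also gives \eqref{eq:index}.

\begin{theorem}\label{th:variants}
Let $w>0$ and $0<p\le1$. Both of the following variants of the subproblem are indexable, and in both the states $(x,0)$ have index zero.
\begin{enumerate}
\item[(i)] If an extra charge $c$ is paid, whatever the action, in every OFF slot that begins at age zero, then the index of $s=x$ or $s=(x,1)$ is
\begin{equation}\label{eq:old}
\frac{w(x+1)(x+2)}{2(\rho+1-p)}.
\end{equation}
\item[(ii)] If the original costs are discounted by $\gamma\in(0,1)$, then the index of $s=x$ or $s=(x,1)$ is
\[
\frac{\beta w}{\gamma\rho}\sum_{j=0}^{x}\beta^j(x+1-j),\qquad\text{where }\beta=\frac{\gamma p}{1-\gamma+\gamma p}.
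\]
This tends to $\W(s)$ as $\gamma\uparrow1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:variants}.

\subsection{Universal Lower Bounds}
Adding up the optimal costs of the subproblems gives a bound for the original problem.

\begin{theorem}\label{th:lb}
In each CSI model, for every policy $\pi$ and all numbers $0<u_i\le w_i$,
\[
J^\pi\ge\frac12\left[\Big(\sum_{i=1}^n\sqrt{u_i\rho_i}\Big)^2-\sum_{i=1}^n u_i\right].
\]
\end{theorem}

The proof is in Appendix \ref{app:lb}. The choice $u_i=w_ip_i$, together with $J^\pi\ge0$, gives \cite[Theorems 1 and 2]{DM}. Without CSI that bound equals $\sum_{i<j}\sqrt{w_ip_iw_jp_j}$, and the choice $u_i=w_i$ improves it to $\sum_{i<j}\sqrt{w_iw_j}$.

\section{Discussion: Original vs Corrected Indices}\label{sec:discuss}
The index stated in \cite{DM} is \eqref{eq:old}, with denominator $2(2-p)$ without CSI and $2$ with CSI. The discrepancy with \eqref{eq:index} can be checked without the optimality equation.

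Start at age zero and play only at age $k$, and, if there is CSI, only in ON slots. The age moves around the cycle $0,1,\dots,k$, advancing with probability $p$ in each slot, so its long-run distribution is uniform. A fraction $\rho/(k+1)$ of the slots are plays, and the average cost is
\begin{equation}\label{eq:threshold}
C(k,c)=\frac{wk}{2}+\frac{\rho c}{k+1}.
\end{equation}
In \cite{DM} the index is computed from $C(x,c)=C(x+1,c)$. Applied to \eqref{eq:threshold}, that rule gives \eqref{eq:index}.

However, Lemmas 5 and 10 of \cite{DM} have $\rho+1-p$ in place of $\rho$, because they attach the charge $c$ to every slot that ends at age zero. The corresponding step in \cite{Hsu} is valid, since AoI takes its least value only just after a delivery. CA-AoI also stays at zero through the OFF slots that follow a delivery, and for $k\ge1$ no play occurs in them. These slots have frequency $(1-p)/(k+1)$, which is exactly the excess. Theorem \ref{th:variants}(i) describes the problem in which they really are charged.

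For a counterexample, take $w=1$ and $p=1/2$, with $c=3/4$ without CSI or $c=3/2$ with CSI. The indices that \eqref{eq:old} assigns to the states $0$ and $(0,1)$ are $2/3$ and $1$, so in both cases it prescribes idling at age zero. A deterministic stationary policy that does so either lets the age grow forever or first resets it at some age $k\ge1$. Since $\rho c=3/4$, its cost from age zero is at least
\[
\min_{k\ge1}\left(\frac k2+\frac{3}{4(k+1)}\right)=\frac78.
\]
Playing at age zero costs only $C(0,c)=3/4$.

The correction changes which index needs the channel statistics. The index without CSI does not depend on $p$. The index with CSI does, and it favors a sensor whose ON slots are rare. If all sensors have the same $p$ and the same CSI model, the original and corrected indices rank them identically. Otherwise the rankings can differ, and we make no claim about how the two resulting policies compare in a finite system.

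\section{Conclusions}
For positive weights and ON probabilities, the CA-AoI subproblems with and without CSI reduce to the same recursion, and differ only in the effective charge $\rho c$ and a constant. Solving the recursion proves the indexability asserted in \cite{DM} and corrects the index formulas. It also gives the discounted index and the universal lower bounds.

\appendix

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
We write $y^+=\max\{y,0\}$.

\textit{Step 1: Change of variables.}
Let $\bar h(x)=h(x)$ without CSI and $\bar h(x)=ph(x,1)+(1-p)h(x,0)$ with CSI. Put $v(x)=wx+\bar h(x)$, so that $Q(s,a)=ca+\E[v(x')\mid s,a]$. Then \eqref{eq:acoe}, averaged over $\Lambda$ if there is CSI, reads
\begin{equation}\label{eq:v}
g+v(x)-wx=(1-p)v(x)+m+\min\{pv(x+1),\ \rho c+pv(0)\}.
\end{equation}
Here $m=(1-\rho)\min\{c,0\}$ comes from the choice made in an observed OFF slot. Conversely, any solution $(g,v)$ of \eqref{eq:v} with $v$ bounded below gives the solution $h(s)=\min_a\{ca+\E[v(x')\mid s,a]\}-g$ of \eqref{eq:acoe}, because \eqref{eq:v} then says that $\bar h(x)=v(x)-wx$.

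Set $\theta=g-m$ and $d(x)=\rho c+pv(0)-pv(x)$. The minimum in \eqref{eq:v} is $\rho c+pv(0)-d(x+1)^+$, so \eqref{eq:v} becomes
\begin{equation}\label{eq:rec}
d(x)=\theta-wx+d(x+1)^+\quad(x\ge0),\qquad d(0)=\rho c.
\end{equation}
We recover $v$ as $-d/p$ plus an arbitrary constant. We therefore have to solve \eqref{eq:rec} with $d$ bounded above.

\textit{Step 2: Solution.}
For a given $\theta$, consider
\begin{equation}\label{eq:sol}
d(x)=\theta-wx+\sum_{j>x}(\theta-wj)^+ ,
\end{equation}
which is bounded above. The sum is nonnegative, and it vanishes when $\theta\le wx$. Hence
\begin{equation}\label{eq:sign}
\sgn d(x)=\sgn(\theta-wx)
\end{equation}
and $d(x)^+=\sum_{j\ge x}(\theta-wj)^+$, so \eqref{eq:sol} satisfies the recursion. By the recursion, any solution that is bounded above is negative for all large $x$. It thus equals $\theta-wx$ for all large $x$, and agrees with \eqref{eq:sol} everywhere by backward induction.

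The remaining condition $d(0)=\rho c$ is
\begin{equation}\label{eq:level}
\Phi(\theta):=\theta+\sum_{j\ge1}(\theta-wj)^+=\rho c.
\end{equation}
The function $\Phi$ is continuous, strictly increasing and unbounded in both directions. So exactly one $\theta$ satisfies \eqref{eq:level}, which proves (i).

\textit{Step 3: The index.}
For $s=(x,0)$ we have $Q(s,1)-Q(s,0)=c$. For $s=x$ or $s=(x,1)$ we have $Q(s,1)-Q(s,0)=d(x+1)/\rho$. Since $\Phi(w(x+1))=w[(x+1)+x+\dots+1]$, equations \eqref{eq:sign} and \eqref{eq:level} give
\[
\sgn d(x+1)=\sgn\big(\theta-w(x+1)\big)=\sgn\Big(\rho c-\frac{w(x+1)(x+2)}{2}\Big).
\]
In every state, then, $Q(s,1)-Q(s,0)$ has the sign of $c-\W(s)$. This proves (ii). In particular $S(c)=\{s:\W(s)\le c\}$, so the subproblem is indexable with index $\W$.

\textit{Step 4: Cost-optimality.}
Under any policy, taking expectations in \eqref{eq:acoe} and summing over slots gives
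\begin{equation}\label{eq:tele}
\E\sum_{t=0}^{T-1}\big[wX(t+1)+ca(t)\big]\ \ge\ Tg+\E h(s(0))-\E h(s(T)).
\end{equation}
All terms are finite because $X(t)\le X(0)+t$. A policy that takes only optimal actions attains equality, so its average cost is at most $g$, as $h$ is bounded below.

Now take any policy with finite average cost. Then $\E X(T)$ does not tend to infinity, so it is bounded along a subsequence. By \eqref{eq:sol}, $h$ grows at most linearly in the age, so $\E h(s(T))$ is bounded along the same subsequence. Dividing \eqref{eq:tele} by $T$ shows that the upper limit of the cost per slot is at least $g$. This proves (iii).

Every sensor of a system with partial CSI has a subproblem of one of the two kinds just treated, so all three CSI models are covered. \hfill$\square$

\subsection{Proof of Theorem \ref{th:variants}}\label{app:variants}
(i) The extra charge does not depend on the action, so the expressions for $Q(s,1)-Q(s,0)$ in Step 3 are unchanged. It adds $(1-p)c$ to the right side of \eqref{eq:v} at $x=0$ only. Thus \eqref{eq:sol} and \eqref{eq:sign} still hold for $x\ge1$, while the equation at $x=0$ becomes $\Phi(\theta)=(\rho+1-p)c$. Step 3 now gives \eqref{eq:old}, and Step 4 applies with the extra charge included in the cost.

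(ii) The optimal discounted cost $V$ is finite and bounded below. With countably many states, finitely many actions and costs bounded below, it satisfies the discounted optimality equation \cite{Sennott,Puterman}. Here that equation is $V(s)=\min_a\{ca+\E[v(x')\mid s,a]\}$, where $v(x)=wx+\gamma\bar V(x)$ and $\bar V$ is defined like $\bar h$. So \eqref{eq:v} holds with its left side replaced by $(v(x)-wx)/\gamma$. Define $d$ as before, and put $\tilde w=\beta w/\gamma$ and $\theta=(1-\beta)(\rho c+pv(0))-\beta m$. Then
\[
d(x)=\theta-\tilde wx+\beta\, d(x+1)^+,\qquad d(0)=\rho c.
\]
As in Step 2,
\[
d(x)=\theta-\tilde wx+\sum_{j>x}\beta^{j-x}(\theta-\tilde wj)^+ .
\]
Hence $d(x+1)$ has the sign of $\theta-\tilde w(x+1)$, and $\rho c=d(0)$ is a strictly increasing function of $\theta$. Evaluating this function at $\theta=\tilde w(x+1)$ gives the stated index. Finally, $\beta\to1$ as $\gamma\uparrow1$. \hfill$\square$

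\subsection{Proof of Theorem \ref{th:lb}}\label{app:lb}
Lowering the weights cannot increase $J^\pi$, so it suffices to treat $u_i=w_i$. We may also assume $J^\pi<\infty$. Fix $c\ge0$, so that $g=\theta\ge0$ in each subproblem. With $k=\lfloor g/w\rfloor+1$, equation \eqref{eq:level} gives
\[
\rho c=k\Big(g+\frac w2\Big)-\frac{wk^2}{2}\le\frac{(g+w/2)^2}{2w}.
\]
Thus the optimal cost of subproblem $i$ satisfies $g_i\ge\sqrt{2cw_i\rho_i}-w_i/2$.

Since the channels are independent, \eqref{eq:tele} holds for each sensor under $\pi$. Sum these inequalities, use $\sum_i a_i(t)\le1$, and divide by $T$. Letting $T\to\infty$ along a subsequence on which $\sum_i w_i\E X_i(T)$ is bounded, we get
\[
J^\pi+c\ \ge\ \sum_i g_i\ \ge\ \sqrt{2c}\sum_i\sqrt{w_i\rho_i}-\frac12\sum_i w_i .
\]
The choice $\sqrt{2c}=\sum_i\sqrt{w_i\rho_i}$ gives the theorem. \hfill$\square$

\end{document}
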